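# POLICY-BALL CALIBRATION WITH ABSORBED FORECAST NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forecast error that no action can offset does not change which action is best. It does change a controller fitted with a noisy action map, so the existing proof of the observable policy-ball theorem (Anonymous, 2027) controls it by concentration. We instead count it as part of the true model. The remaining forecast noise is low-dimensional, and the entire second-order remainder is bounded by a product of norms. One orthogonal matrix then supplies the controller and residual perturbation estimates. Our radius and metric factor never exceed the original ones, so the theorem follows with its stated constants. The proof also allows arbitrary independent forecast errors in unactuated directions. It retains the original expansion at the true controller and the Gram calibration, and it still requires known noise scales.

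## 1 INTRODUCTION

Two models that rank all actions identically are interchangeable for decision making. This observation underlies identification for control and task-aware compression (Gevers, 2005; Cheng et al., 2021). Anonymous (2027), henceforth *the source*, gives a statistical counterpart. Its main result, Theorem 2, computes a ball from noisy forecast and action matrices that certifies every linear controller at once. We ask a question about its proof: *how much of the forecast noise has to be bounded at all?*

Suppose the forecast is corrupted in an output direction that the actions cannot reach. Adding this corruption to the true model leaves the regret of every controller unchanged. Only the optimal residual changes, and the certificate already estimates that residual from data. This part of the noise therefore needs no tail bound.

The proof below makes three simplifications. Absorbing unactuated noise removes the full-matrix forecast event and the concentration argument for the forecast–action noise product. A Cayley transform replaces three separate response-map estimates. One scalar variance formula gives both covariance bounds. The expansion point and the form of the certificate come from the source, whose proof is the only earlier one we know.

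## 2 DECISION LOSS AND THE UNACTUATED PART OF A FORECAST

An input $x\in\mathbb R^d$ satisfies $\mathbb E xx^\top=I$. An action $u\in\mathbb R^m$ costs $\|Dx+Bu\|^2+\|u\|^2$, where $D\in\mathbb R^{p\times d}$ and $B\in\mathbb R^{p\times m}$. For any $p\times m$ matrix $A$, write $H_A=I+A^\top A$ and $K_A=H_A^{-1}A^\top$. Put $H=H_B$ and $T_*=K_BD$.

The cost exceeds its minimum by $\|H^{1/2}(u+T_*x)\|^2$. Hence the controller $u=-Tx$ has expected regret

$$\mathcal R(T)=\|H^{1/2}(T-T_*)\|_{\rm F}^2. \tag{1}$$

The source observes

$$\widehat D=D+sG_D,\qquad C=B+bG_B, \tag{2}$$

where $s,b\ge0$ are known and $G_D,G_B$ are independent standard Gaussian matrices. The fitted controller and residual are $\widehat T=K_C\widehat D$ and $\widehat R=\widehat D-C\widehat T$.

**Which noise assumptions are used?** Let $\Pi$ be the orthoprojector onto the range of $B$. We need only

$$\widehat D=D+\Xi+Z,\quad C=B+\Delta,\qquad Z=s\Pi G_D,\quad \Delta=bG_B,\quad B^\top\Xi=0, \tag{3}$$

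with $\Xi,Z,\Delta$ mutually independent. The law of $\Xi$ is unrestricted. Model (2) is the case $\Xi=s(I-\Pi)G_D$, because orthogonal components of a standard Gaussian matrix are independent. The projector $\Pi$ appears only in the analysis.

## 3 ABSORB UNACTUATED NOISE, DO NOT BOUND IT

Condition on $\Xi$ and regard $D'=D+\Xi$ as the true forecast. Since $K_BD'=T_*$, the regret (1) is unchanged. The new optimal residual $R=D'-BT_*$ is fixed under the conditioning and satisfies the normal equation $B^\top R=T_*$.

Put $N=Z-\Delta T_*$, so that $\widehat D-CT_*=R+N$. Then

$$H_C(\widehat T-T_*)=C^\top(R+N)-B^\top R=\Gamma+\Delta^\top N,\qquad \Gamma:=\Delta^\top R+B^\top N. \tag{4}$$

This is the source's expansion, applied to $D'$. The term $\Gamma$ is conditionally a centered Gaussian matrix. For the remainder, submultiplicativity suffices:

$$\|\Delta^\top N\|_{\rm F}\le\|\Delta\|_{\rm op}\big(\|Z\|_{\rm F}+\|\Delta\|_{\rm op}\|T_*\|_{\rm F}\big). \tag{5}$$

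Before absorption, the forecast noise has $pd$ Gaussian coordinates, and this step would give a product of order $p\,bs$. After absorption it has at most $md$ coordinates, and (5) gives the required order $\sqrt p\,bs$.

**Theorem 1 (Policy ball with arbitrary unactuated errors).** *Assume (3) and fix $\delta\in(0,1)$. Appendix A.5 defines explicit numbers $\rho\ge0$ and $\phi\ge1$ from $(\widehat D,C,s,b,\delta)$. With probability at least $1-\delta$,*

$$\mathcal R(T)\le\Big(\rho+\sqrt\phi\,\|H_C^{1/2}(T-\widehat T)\|_{\rm F}\Big)^2\qquad\text{for all }T\in\mathbb R^{m\times d}. \tag{6}$$

*In particular, $\mathcal R(\widehat T)\le\rho^2$. If $b>0$, the probability is at least $1-\delta/2$.*

The Gaussian part of $\rho$ uses observable caps on the trace and operator norm of the conditional covariance of $H^{-1/2}\Gamma$. The rest comes from (5) and has the scales $\sqrt p\,bs$, $\sqrt p\,b^2$, and $pb^2$. No condition is placed on dimensions, ranks, or the size of the noise.

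**Corollary 2 (The original theorem with its original constants).** *Let $(r_0,f)$ be the output of the construction in Appendix A.6 of the source. For every dataset, $\rho\le r_0$ and $\phi\le f$. Hence (6) holds with $(r_0,f)$ with probability at least $1-\delta$, both under (2) and under the weaker assumption (3).*

The comparison is term by term. Appendix A.6 below gives it and also recovers the source's covariance formula and caps.

## 4 INTERPRETATION AND LIMITATIONS

**Where the absorbed noise goes.** A large $\Xi$ can still harm the fitted controller, through $\Delta^\top R$. The certificate registers this through the observed norms of $\widehat R$ and $\widehat D$. Because the effect is measured, $\Xi$ may be biased, heavy-tailed, or correlated across its own entries. The source's argument does not cover these cases, since it requires a Gaussian-sized bound on all of $\widehat D-D$.

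**Relation to earlier work.** The independence of Gaussian noise along and across a design is classical (Cochran, 1934). So are the augmented system for regularized least squares (Saunders, 1995) and the transform of Cayley (1846). Subtracting the mean noise Gram is standard in errors-in-variables regression (Loh & Wainwright, 2012).

Hirshberg (2021) studies noise terms of the same kind as those in (4) and also exploits the low-dimensional range of the true design. Spokoiny (2025) gives finite-sample expansions for joint estimation of a signal and a noisy operator. The error bounds in both works involve population quantities. Szentpéteri & Csáji (2026) construct ridge confidence ellipsoids for deterministic regressors. Our proof uses no result from these three papers.

**What is not simplified.** The overall plan remains the source's: expand at the true controller, bound a Gaussian term, and substitute observable caps. Lemma 4 is its Gram calculation with two tail events merged. The action noise and the actuated forecast noise must still be isotropic Gaussian with known scales. We do not revisit the source's lower bound or its task-sampling theorem.

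**Conclusion.** The policy-ball theorem does not require control of unactuated forecast noise. Moving that noise into the model shortens the proof, weakens the hypothesis, and gives a certificate that is never larger.

## AI USE STATEMENT

An AI system produced this note, including its proofs. No numerical experiments or formal verification were carried out.

## REFERENCES

Anonymous. Decision-Sensitive Compression with Learned Actuation. Manuscript under double-blind review, ICLR 2027.

Lucien Birgé. An Alternative Point of View on Lepski's Method. IMS Lecture Notes–Monograph Series, 36:113–133, 2001.

Arthur Cayley. Sur quelques propriétés des déterminants gauches. Journal für die reine und angewandte Mathematik, 32:119–123, 1846.

Jiangnan Cheng, Marco Pavone, Sachin Katti, Sandeep Chinchali, and Ao Tang. Data Sharing and Compression for Cooperative Networked Control. Advances in Neural Information Processing Systems 34, 2021.

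William G. Cochran. The Distribution of Quadratic Forms in a Normal System, with Applications to the Analysis of Covariance. Proceedings of the Cambridge Philosophical Society, 30(2):178–191, 1934.

Kenneth R. Davidson and Stanisław J. Szarek. Local Operator Theory, Random Matrices and Banach Spaces. Handbook of the Geometry of Banach Spaces, 1:317–366, 2001.

Michel Gevers. Identification for Control: From the Early Achievements to the Revival of Experiment Design. European Journal of Control, 11(4–5):335–352, 2005.

David A. Hirshberg. Least Squares with Error in Variables. arXiv:2104.08931, 2021.

Daniel Hsu, Sham M. Kakade, and Tong Zhang. A Tail Inequality for Quadratic Forms of Subgaussian Random Vectors. Electronic Communications in Probability, 17, 2012. arXiv:1110.2842.

Béatrice Laurent and Pascal Massart. Adaptive Estimation of a Quadratic Functional by Model Selection. Annals of Statistics, 28(5):1302–1338, 2000.

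Po-Ling Loh and Martin J. Wainwright. High-dimensional Regression with Noisy and Missing Data: Provable Guarantees with Nonconvexity. Annals of Statistics, 40(3):1637–1664, 2012.

Michael A. Saunders. Solution of Sparse Rectangular Systems Using LSQR and CRAIG. BIT Numerical Mathematics, 35:588–604, 1995.

Vladimir Spokoiny. Estimation and Inference in Error-in-Operator Model. arXiv:2504.11834, 2025.

Szabolcs Szentpéteri and Balázs Csanád Csáji. Distribution-Free Confidence Ellipsoids for Ridge Regression with PAC Bounds. arXiv:2601.13436, 2026.

## A PROOFS AND THE EXPLICIT CERTIFICATE

The symbol $\bullet$ stands for either ${\rm F}$ or ${\rm op}$, and matrix inner products are Frobenius. Put $W=I-H^{-1}=H^{-1/2}B^\top BH^{-1/2}$. For $t>0$, write

$$q=\sqrt{2t},\qquad \ell=\sqrt m+q,\qquad e_B=b(\sqrt p+\ell).$$

### A.1 Three standard tail bounds

**(T1)** A centered Gaussian vector $Y$ with covariance $\Sigma$ satisfies
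$$\|Y\|\le\sqrt{\operatorname{tr}\Sigma}+q\sqrt{\|\Sigma\|_{\rm op}}$$
except with probability $e^{-t}$. See Laurent & Massart (2000) or Hsu et al. (2012, Proposition 1), and use $\operatorname{tr}\Sigma^2\le\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma$.

**(T2)** A standard Gaussian $p\times m$ matrix $G$ satisfies $\big|\|Gy\|-\sqrt p\big|\le\ell$ for all unit vectors $y$, except with probability $2e^{-t}$ (Davidson & Szarek, 2001, Theorem II.13). If $p<m$, the upper bound follows by transposition and the lower bound is vacuous.

**(T3)** If $Y\sim\mathcal N(\mu,I_n)$ and $\beta=\|\mu\|$, then
$$\|Y\|^2\ge n+\beta^2-2\sqrt{(n+2\beta^2)t}$$
except with probability $e^{-t}$ (Birgé, 2001, Lemma 8.1). This is Chernoff's bound, since for $\theta\ge0$,

$$\log\mathbb E e^{-\theta\|Y\|^2}=-\frac n2\log(1+2\theta)-\frac{\theta\beta^2}{1+2\theta}\le-\theta(n+\beta^2)+\theta^2(n+2\beta^2).$$

### A.2 One orthogonal matrix controls the residual and the controller

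**Lemma 3 (Deterministic perturbation).** *For any $p\times d$ matrix $D'$, let $T=K_BD'$, $R=D'-BT$, and $Z=\widehat D-D'$. If $\eta\ge\min\{1,\|C-B\|_{\rm op}\}$, then*

$$\|R-\widehat R\|_\bullet\le\eta\|\widehat D\|_\bullet+\|Z\|_{\rm F},\qquad \|T-\widehat T\|_\bullet\le\eta\|\widehat D\|_\bullet+\tfrac12\|Z\|_{\rm F}.$$

*Proof.* The equations $R+BT=D'$ and $T=B^\top R$ say that

$$\binom RT=J_B\binom{D'}0,\qquad J_B=(I+S_B)^{-1},\qquad S_B=\begin{pmatrix}0&B\\-B^\top&0\end{pmatrix}.$$

Since $S_B$ is skew-symmetric, $\|(I\pm S_B)y\|^2=\|y\|^2+\|S_By\|^2$. Thus $J_B$ exists, and $2J_B-I=(I-S_B)J_B$ is an orthogonal matrix $O_B$.

From $J_B=\frac12(I+O_B)$ we read off that $\|J_B\|_{\rm op}\le1$, that the lower-left block of $J_B$ has norm at most $\frac12$, and that $\|J_B-J_C\|_{\rm op}\le1$. Also $J_B-J_C=J_B(S_C-S_B)J_C$, so $\|J_B-J_C\|_{\rm op}\le\eta$. Now take the two block rows of

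$$\binom{R-\widehat R}{T-\widehat T}=(J_B-J_C)\binom{\widehat D}0-J_B\binom Z0.\qquad\square$$

### A.3 Calibrating the action Gram

For $b>0$, define the following quantities as in the source, where $(z)_+=\max\{z,0\}$:

$$\begin{gathered}
B_+=bq+\sqrt{\big(\|C\|_{\rm F}^2-pmb^2+2b^2\sqrt{pmt}+b^2q^2\big)_+},\\
\bar H=H_C-pb^2I,\qquad a_H=2b\ell B_++b^2(2\sqrt p\,\ell+\ell^2).
\end{gathered}$$

**Lemma 4 (Gram event).** *Except with probability $4e^{-t}$, both $\|\Delta\|_{\rm op}\le e_B$ and $\|\bar H-H\|_{\rm op}\le a_H$.*

*Proof.* Apply (T3) to $C/b$, with $\beta=\|B\|_{\rm F}/b$. It gives
$$\|C\|_{\rm F}^2/b^2\ge pm+\beta^2-2\sqrt{pmt}-2q\beta.$$
Completing the square in $\beta$ yields $\|B\|_{\rm F}\le B_+$.

The covariance of $B^\top\Delta$ has trace $mb^2\|B\|_{\rm F}^2$ and norm $b^2\|B\|_{\rm op}^2$. So (T1) gives $\|B^\top\Delta\|_{\rm F}\le b\ell\|B\|_{\rm F}$. Finally, (T2) gives $\|\Delta\|_{\rm op}\le e_B$ and $\|\Delta^\top\Delta-pb^2I\|_{\rm op}\le b^2(2\sqrt p\,\ell+\ell^2)$. Insert these bounds into

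$$\bar H-H=B^\top\Delta+\Delta^\top B+(\Delta^\top\Delta-pb^2I).\qquad\square$$

### A.4 One variance formula gives both covariance bounds

**Lemma 5 (Conditional covariance).** *Given $\Xi$, the covariance $\Sigma$ of the vectorized $H^{-1/2}\Gamma$ satisfies*

$$\begin{aligned}
\operatorname{tr}\Sigma&=s^2d\operatorname{tr}W+b^2\big[\operatorname{tr}(H^{-1})\|R\|_{\rm F}^2+\operatorname{tr}(W)\|T_*\|_{\rm F}^2-2\|H^{-1/2}T_*\|_{\rm F}^2\big],\\
\|\Sigma\|_{\rm op}&\le s^2\|W\|_{\rm op}+b^2\big(\|H^{-1}\|_{\rm op}^{1/2}\|R\|_{\rm op}+\|W\|_{\rm op}^{1/2}\|T_*\|_{\rm op}\big)^2.
\end{aligned}$$

*Proof.* For fixed $U\in\mathbb R^{m\times d}$, we have $\langle U,\Gamma\rangle=\langle BU,Z\rangle+\langle RU^\top-BUT_*^\top,\Delta\rangle$. Since $\Pi B=B$,

$$\operatorname{Var}(\langle U,\Gamma\rangle\mid\Xi)=s^2\|BU\|_{\rm F}^2+b^2\|RU^\top-BUT_*^\top\|_{\rm F}^2. \tag{7}$$

For $U=yz^\top$, the identity $B^\top R=T_*$ turns the last squared norm into
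$$\|y\|^2\|Rz\|^2+\|By\|^2\|T_*z\|^2-2(y^\top T_*z)^2.$$
Summing (7) over the columns $y$ of $H^{-1/2}$ and $z$ of $I_d$ gives the trace.

The norm $\|\Sigma\|_{\rm op}$ is the maximum of (7) over $U=H^{-1/2}V$ with $\|V\|_{\rm F}=1$. For such $U$, we have $\|U\|_{\rm F}^2\le\|H^{-1}\|_{\rm op}$ and $\|BU\|_{\rm F}^2\le\|W\|_{\rm op}$. The triangle inequality finishes the proof. $\square$

### A.5 Construction and proof of Theorem 1

**Construction for $b>0$.** Take $t=\log(12/\delta)$, the source's value. Put $\eta=\min\{1,e_B\}$, $e_Z=s\big(\sqrt{d\min\{m,p\}}+q\big)$, and

$$\tau_\bullet=\|\widehat T\|_\bullet+\eta\|\widehat D\|_\bullet+\tfrac12e_Z,\qquad \kappa_\bullet=\|\widehat R\|_\bullet+\eta\|\widehat D\|_\bullet+e_Z. \tag{8}$$

For $1\le j\le m$, let $h_j^\pm=\max\{1,\lambda_j(\bar H)\pm a_H\}$. Let $i_t,i_o$ be the sum and maximum of the numbers $1/h_j^-$. Let $w_t,w_o$ be the sum and maximum of the numbers $1-1/h_j^+$. Define

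$$\bar v=s^2dw_t+b^2(i_t\kappa_{\rm F}^2+w_t\tau_{\rm F}^2),\qquad \bar u=s^2w_o+b^2(\sqrt{i_o}\,\kappa_{\rm op}+\sqrt{w_o}\,\tau_{\rm op})^2, \tag{9}$$

$$\phi=1+\frac{(a_H-pb^2)_+}{\lambda_{\min}(H_C)},\qquad \rho=\phi\Big[\sqrt{\bar v}+q\sqrt{\bar u}+\sqrt{i_o}\,e_B(e_Z+e_B\tau_{\rm F})\Big]. \tag{10}$$

*Proof of Theorem 1.* The covariance of $Z$ has trace $s^2d\operatorname{rank}B$ and norm at most $s^2$. Apply (T1) to $Z$ and, conditionally on $\Xi$, to $H^{-1/2}\Gamma$. Except with probability $6e^{-t}=\delta/2$, the conclusions of Lemma 4 hold together with

$$\|Z\|_{\rm F}\le e_Z,\qquad \|H^{-1/2}\Gamma\|_{\rm F}\le\sqrt{\operatorname{tr}\Sigma}+q\sqrt{\|\Sigma\|_{\rm op}}.$$

The rest of the argument is deterministic on this event.

Lemma 3, with $D'=D+\Xi$, gives $\|T_*\|_\bullet\le\tau_\bullet$ and $\|R\|_\bullet\le\kappa_\bullet$. Weyl's inequality and $H\succeq I$ give $h_j^-\le\lambda_j(H)\le h_j^+$. Hence $i_t,i_o$ bound the trace and norm of $H^{-1}$, and $w_t,w_o$ bound those of $W$. By Lemma 5, $\operatorname{tr}\Sigma\le\bar v$ and $\|\Sigma\|_{\rm op}\le\bar u$. Together with (5), this shows

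$$\|H^{-1/2}(\Gamma+\Delta^\top N)\|_{\rm F}\le\rho/\phi.$$

Next, $H\preceq H_C+(a_H-pb^2)I\preceq\phi H_C$, so $\|H^{1/2}H_C^{-1}H^{1/2}\|_{\rm op}\le\phi$. Identity (4) now gives $\|H^{1/2}(\widehat T-T_*)\|_{\rm F}\le\rho$. For every $T$,

$$\sqrt{\mathcal R(T)}\le\rho+\|H^{1/2}(T-\widehat T)\|_{\rm F}\le\rho+\sqrt\phi\,\|H_C^{1/2}(T-\widehat T)\|_{\rm F}.$$

**The case $b=0$.** Here $C=B$, so $W$ is observable, and (4) reads $H^{1/2}(\widehat T-T_*)=H^{-1/2}\Gamma$. Set

$$\phi=1,\qquad \rho=s\Big(\sqrt{d\operatorname{tr}W}+\sqrt{2\|W\|_{\rm op}\log(1/\delta)}\Big). \tag{11}$$

Lemma 5, one use of (T1) with $t=\log(1/\delta)$, and the triangle inequality prove (6). $\square$

### A.6 Proof of Corollary 2

The source's matrix $W_B=BH^{-1}B^\top$ has the same nonzero eigenvalues as $W$. For $b=0$, its equation (27) is therefore exactly (11).

For $b>0$, its equations (24)–(26) use the same $t,e_B,\eta,a_H,i_t,i_o,w_t,w_o$ as above. With $e_D=s(\sqrt{pd}+q)$, they read

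$$\begin{gathered}
t_\bullet=\|\widehat T\|_\bullet+e_B\|\widehat D\|_\bullet+\tfrac12e_D,\qquad r_\bullet=\|\widehat R\|_\bullet+\eta\|\widehat D\|_\bullet+e_D,\\
f=1+\frac{a_H+pb^2}{\lambda_{\min}(H_C)},\qquad r_0=f\Big[\sqrt{v_0}+q\sqrt{u_0}+\sqrt{i_o}\,e_B\big(s(\sqrt{md}+q)+e_Bt_{\rm F}\big)\Big].
\end{gathered}$$

Here $v_0,u_0$ are given by (9) with $(t_\bullet,r_\bullet)$ in place of $(\tau_\bullet,\kappa_\bullet)$. The source writes $h_-$ for $1/i_o$. It also takes the minimum of each operator cap with its Frobenius version, which changes nothing because the operator cap is never larger.

Since $\eta\le e_B$ and $e_Z\le\min\{e_D,\ s(\sqrt{md}+q)\}$, every term in (8)–(10) is at most its counterpart. Thus $\phi\le f$ and $\rho\le r_0$. $\square$

**The original covariance caps.** The source's theorem also describes $v_0,u_0$ as caps for its unabsorbed Gaussian term $\Delta^\top R_*+B^\top N$, where $R_*=D-BT_*$. The certificate does not need this fact, but the same lemmas prove it. Taking $\Xi=0$ in Lemma 5 gives the source's formulas (8) and (19). Under (2), one further use of (T1) gives $\|\widehat D-D\|_{\rm F}\le e_D$. Lemma 3 with $D'=D$ then gives $\|R_*\|_\bullet\le r_\bullet$. These caps therefore hold jointly with the certificate, except with probability $7\delta/12$.

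## B SCOPE OF THE COMPARISON

Table 1 lists the steps that differ. The source budgets twelve tail units of size $e^{-t}$. Four of them calibrate a forecast moment that its Theorem 2 does not use, so the fair baseline is eight. Of the two units saved here, one comes from absorption and one from (T3).

Table 1: The two proofs of the same certificate.

| Step | Anonymous (2027) | This note |
|---|---|---|
| Forecast-error norm | Tail bound in $pd$ dimensions | Tail bound in at most $md$ dimensions |
| Forecast–action noise product | Separate conditional concentration argument | Submultiplicativity |
| Controller and residual caps | Singular-value formula, complex resolvents of a dilation, and a matrix derivative integrated along a path | One real Cayley transform |
| Covariance | Gaussian matrix-moment identity and a separate operator estimate | One scalar variance formula |
| Tail units needed | Eight | Six |
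| Unactuated forecast error | Isotropic Gaussian | Any independent law |
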